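# Revisiting the Escape Time of Normalized Gradient Descent: Sharp Bounds at Finite Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray, Swenson and Kar proved that continuous-time normalized gradient descent (NGD) spends time at most $5\sqrt\kappa\,r$ within distance $r$ of a non-degenerate saddle point, provided that $r$ is sufficiently small. This note determines the worst case when $r$ need not be small. We assume that the saddle is the only critical point within distance $R$, and that all Hessian eigenvalues within that distance have modulus in $[\mu,\kappa\mu]$. For $R=\infty$, the worst-case escape time over all dimensions is $(1+o(1))\sqrt\kappa\,r$ as $\kappa\to\infty$. For $R\ge 2r$ and every dimension $d\ge36$, it is $\Theta(\sqrt\kappa\,r+\kappa r^2/R)$, with absolute constants. The lower bounds use smooth objectives and hold on open sets of initial conditions.

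## I. Introduction

For $f:\mathbb R^d\to\mathbb R$, continuous-time gradient descent (GD) and normalized gradient descent (NGD) are the systems
$$\dot{\mathbf x}=-\nabla f(\mathbf x)\qquad\text{and}\qquad \dot{\mathbf x}=-\frac{\nabla f(\mathbf x)}{|\nabla f(\mathbf x)|}.$$
They have the same orbits, and NGD has unit speed. Time spent by NGD in a set is therefore length travelled by GD in that set.

Murray, Swenson and Kar [1] bounded the time spent in the $r$-ball about a non-degenerate saddle by $C\sqrt\kappa\,r$. Here $C>4$ is arbitrary, $\kappa$ is the condition number of the Hessian at the saddle, and $r$ must be so small that certain Taylor estimates hold on the larger ball of radius $\sqrt\kappa\,r$. They regarded the bound as conservative, and suggested that $C\sqrt d\,r$ might be valid however large $\kappa$ becomes.

Leaving a very small ball gains little in objective value, so one would like a bound at a prescribed radius. We allow the Hessian to vary freely within distance $R$ of an otherwise unique critical point, subject only to $\mu\le|\lambda|\le\kappa\mu$ for its eigenvalues $\lambda$. This is the indefinite counterpart of smoothness and strong convexity. From now on, $\kappa$ denotes this uniform condition number. Under this assumption we prove three results.

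**Main Result 1** (Theorem 6): If $R=\infty$, the escape time is at most $(\sqrt\kappa+\log\kappa+\kappa^{-1/2})\,r$ for every $r$ and $d$.

**Main Result 2** (Theorem 7): The leading term cannot be improved, even in its constant. For large $\kappa$, there are examples with $R=\infty$, in dimension $O_\varepsilon(\sqrt\kappa)$, with escape time at least $(1-\varepsilon)\sqrt\kappa\,r$.

**Main Result 3** (Theorem 8): For $d\ge36$ and $R\ge2r$, the worst-case escape time is of order $\sqrt\kappa\,r+\kappa r^2/R$. Thus eigenvalue bounds guarantee escape in time $O(\sqrt\kappa\,r)$ exactly when they extend to a radius of order at least $\sqrt\kappa\,r$. This is the enlarged radius that appears in the proof in [1].

**Literature Review:** The NGD flow is due to Cortés [2]. Bounding length through the decrease of $f$ goes back to Łojasiewicz, and our upper bounds follow this method as used in [1], [3].

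The closest lower bounds that we know are those of Gupta, Balakrishnan and Ramdas [4], who compare path length with initial distance to the minimizers. They obtain $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$ for convex quadratics. For Polyak–Łojasiewicz functions they obtain $\tilde\Omega(\min\{\sqrt d,\kappa^{1/4}\})$, against an upper bound of $O(\sqrt\kappa)$. For convex functions, the ratio is bounded in terms of $d$ alone [5]. Our class is different, and in it the order $\sqrt\kappa$ is attained in fixed dimension. The works [6], [7] study iteration counts of unnormalized GD near saddles, which can be large on short orbits.

Our constructions borrow several ideas. Whitney [8] used a fractal arc to make a smooth function vary along a set where its gradient vanishes. The curve in Lemma 13 is a snowflake embedding in the manner of Assouad [9]. Extension theorems were used to realize prescribed curves as convex gradient flows in [10]. Adding coordinates to preserve invertibility is familiar from outer bi-Lipschitz extension [11]. The additional difficulty here is that the map must be a gradient and, for Main Result 2, no constant factor may be lost.

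**Organization:** Section II gives definitions and tools, and Section III explains the mechanism. Sections IV and V state the upper and lower bounds. Section VI contains the proofs.

## II. Preliminaries

We use the following conventions.

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$.
- $B_r$ is the open ball of radius $r$ about the origin.
- $\mathbb C^k$ is identified with $\mathbb R^{2k}$, and $x\cdot y$ is the real inner product.
- $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, unless a subscript indicates a dependence.

**Assumption 1** (with parameters $\kappa\ge1$ and $0<R\le\infty$). The function $f$ is $C^2$. The origin is a saddle point and is the only critical point in $B_R$. For some $\mu>0$, every eigenvalue $\lambda$ of $D^2f(x)$, $x\in B_R$, satisfies $\mu\le|\lambda|\le\kappa\mu$.

**Definition 2** (Worst-Case Escape Time). Let $\mathcal T_d(\kappa,r,R)$ be the supremum of the total time spent in $B_r$, over all $f:\mathbb R^d\to\mathbb R$ satisfying Assumption 1 and all NGD trajectories that neither reach nor converge to the origin.

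Rescaling gives $\mathcal T_d(\kappa,sr,sR)=s\mathcal T_d(\kappa,r,R)$. The quantity is nondecreasing in $\kappa$ and nonincreasing in $R$. It is nondecreasing in $d$, since one can add $\mu x_{d+1}^2/2$ to $f$.

We need two classical tools. The first is Hadamard's theorem: a $C^1$ self-map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. If this applies to $\nabla f$, the *Legendre transform* is defined by $f^*(\nabla f(x))=x\cdot\nabla f(x)-f(x)$. It satisfies $\nabla f^*=(\nabla f)^{-1}$, with no convexity required.

The second is due to Wells [12] and Le Gruyer [13]. This formulation is [14, Proposition 3.2 and Theorem 3.4].

**Theorem 3** (Extension). *Let $\Lambda>0$, and let $(x_i,G_i,H_i)$ be any family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. There is a function $h$ on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient, $h(x_i)=H_i$ and $\nabla h(x_i)=G_i$ if and only if, for all $i,j$,*
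$$\Big|H_i-H_j-\tfrac12(G_i+G_j)\cdot(x_i-x_j)\Big|+\frac{|G_i-G_j|^2}{4\Lambda}\le\frac\Lambda4|x_i-x_j|^2. \tag{1}$$

## III. Long Orbits Near a Saddle: Examples and Intuition

**Example 4.** For $f=(x_1^2-x_2^2)/2$, orbits close to the axes have length approaching $2r$ in $B_r$, as observed in [1]. Hence $\mathcal T_d\ge2r$ whenever $d\ge2$.

**Example 5.** Let $F(x,y)=h(x)+x\cdot y$, where $\nabla h(0)=0$ and $\|D^2h\|\le K$. Then
$$D^2F=\begin{pmatrix}D^2h&I\\I&0\end{pmatrix},\qquad (D^2F)^{-1}=\begin{pmatrix}0&I\\I&-D^2h\end{pmatrix}.$$
So $F$ satisfies Assumption 1 with $\kappa=(K+1)^2$ and $R=\infty$, whatever the shape of $h$.

In Example 5, GD reads $\dot x=-\nabla h(x)-y$, $\dot y=-x$. Suppose we want it to move at speed about 1 in a bounded set for time $K$. The second equation requires $x$ to oscillate, so that its integral stays bounded. The first prescribes $\nabla h$ along the curve. Since $h$ drops by about $|t-s|$ between times $s$ and $t$, condition (1) then asks for $|x(t)-x(s)|\gtrsim\sqrt{|t-s|/K}$ when $|t-s|\ge1$. A rotating snowflake curve meets both requirements.

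The remaining constructions replace $x\cdot y$ by nonlinear couplings. For finite $R$, the gradient map may wrap around many times, which keeps the gradient small over a long distance. For the sharp constant, we let $x$ record essentially only the amplitudes of a rapidly rotating gradient. Almost all of the radius is then used by $x$, and almost all of the speed by $y$.

## IV. Escape Time at Every Radius

**Theorem 6** (Upper Bounds). *Let $d\ge2$, $\kappa\ge1$ and $r>0$.*

*(i) $\mathcal T_d(\kappa,r,\infty)\le(\sqrt\kappa+\log\kappa+\kappa^{-1/2})\,r$.*

*(ii) For $r<R<\infty$, $\ \mathcal T_d(\kappa,r,R)\le2\sqrt\kappa\,r+\kappa r^2/(R-r)$.*

By Example 4, part (i) is an equality at $\kappa=1$. Fixing a small $R$ and letting $r\to0$ in part (ii) recovers the escape-time theorem of [1], with any $C>2$.

## V. Matching Lower Bounds

**Theorem 7** (Sharp Constant). *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, if $\kappa\ge C_\varepsilon$ and $d\ge C_\varepsilon\sqrt\kappa$, then $\mathcal T_d(\kappa,r,\infty)\ge(1-\varepsilon)\sqrt\kappa\,r$ for all $r>0$. Consequently,*
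$$\lim_{\kappa\to\infty}\ \sup_d\ \frac{\mathcal T_d(\kappa,r,\infty)}{\sqrt\kappa\,r}=1 .$$

**Theorem 8** (Sharp Order in Fixed Dimension). *There is an absolute constant $c>0$ such that the following hold for all $\kappa\ge1$ and $r>0$.*

*(i) If $d\ge12$, then $\mathcal T_d(\kappa,r,\infty)\ge c\sqrt\kappa\,r$.*

*(ii) If $d\ge36$ and $2r\le R<\infty$, then*
$$c\Big(\sqrt\kappa\,r+\frac{\kappa r^2}R\Big)\le\mathcal T_d(\kappa,r,R)\le2\Big(\sqrt\kappa\,r+\frac{\kappa r^2}R\Big).$$

In particular, if the Hessian is controlled only on $B_{2r}$, the escape time can be linear in $\kappa$.

**Remark 9** (Order of Quantifiers). The objectives in these theorems depend on $r$. They rule out a bound $C(d)\,r$ valid at every radius under Assumption 1. They do not concern the limit $r\to0$ for one fixed $f$, and so do not contradict that reading of the $C\sqrt d\,r$ suggestion in [1].

**Remark 10** (Dimension). We do not claim that 12 and 36 are minimal, or that the constant 1 can be approached in fixed dimension.

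## VI. Proofs of Main Results

### A. Proof of Theorem 6

Assume $f(0)=0$, and write $g=\nabla f(x)$. Along NGD, $f$ decreases at rate $|g|$. If $|f|\le M$ and $|g|\ge\omega(|f|)$ on $B_r$, changing variables from time to objective value shows that the time in $B_r$ is at most
$$2\int_0^M\frac{ds}{\omega(s)}. \tag{2}$$

(i) Rescale so that $r=\mu=1$. Then $\nabla f$ is $\kappa$-Lipschitz and $\nabla f^*$ is 1-Lipschitz, so $|x|\le|g|\le\kappa|x|$. Apply (1) to $f$ at $x,0$ and to $f^*$ at $g,0$. Since $f^*(g)-\frac12g\cdot x=-(f(x)-\frac12g\cdot x)$, we obtain
$$|f(x)|\le\tfrac12|g||x|+\tfrac14\min\big\{|g|^2-|x|^2,\ \kappa|x|^2-|g|^2/\kappa\big\}.$$
The right side is nondecreasing in $|x|$ for $|x|\le|g|$. On $B_1$ we may therefore replace $|x|$ by $\min\{1,|g|\}$. This gives $|f|\le P(|g|)$, where
$$P(s)=\begin{cases}s^2/2,&0\le s\le1,\\ s/2+(s^2-1)/4,&1\le s\le\sqrt\kappa,\\ s/2+(\kappa-s^2/\kappa)/4,&\sqrt\kappa\le s\le\kappa.\end{cases}$$
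The function $P$ is continuous and strictly increasing. With $\omega=P^{-1}$ and $M=P(\kappa)$, the bound (2) equals
$$2\int_0^\kappa\frac{P'(s)}s\,ds=\sqrt\kappa+\log\kappa+\kappa^{-1/2}.$$

(ii) Let $x\in B_r$ satisfy $|g|<\mu(R-r)$. Take a solution of $\eta'=-D^2f(\eta)^{-1}g$ with $\eta(0)=x$, which exists by Peano's theorem. Its speed is at most $|g|/\mu$, so it continues in $B_R$ up to time 1. We have $\nabla f(\eta(s))=(1-s)g$, and hence $\eta(1)=0$. Integrating along $\eta$ gives $|f(x)|\le|g|^2/(2\mu)$.

Thus (2) applies with $\omega(s)=\min\{\sqrt{2\mu s},\,\mu(R-r)\}$ and $M=\kappa\mu r^2/2$. Bounding $1/\omega$ by the sum of the two reciprocals proves the claim. ∎

### B. Realizing a Curve as an Orbit

Each example below has the form $F_h=h\circ\Pi+\Phi$, with $\Pi$ linear and $\Phi$ smooth.

**Lemma 11.** *Suppose that $F_h$ satisfies Assumption 1 for every smooth $h$ with $\nabla h(0)=0$ and $\|D^2h\|\le\Lambda$. Suppose also that, for some $h$ with $\Lambda$-Lipschitz gradient and $\nabla h(0)=0$, a GD solution of $F_h$ on a compact time interval stays in $B_r$ and has length $\ell$. Then $\mathcal T_d(\kappa,r,R)\ge\ell$. Moreover, any time less than $\ell$ is exceeded by a smooth objective on an open set of initial conditions.*

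*Proof.* Mollify $h$, and subtract a linear function to restore $\nabla h(0)=0$. This preserves the bound $\Lambda$ and changes $\nabla h$ by an arbitrarily small amount in the uniform norm. By Grönwall's inequality, the solution and its velocity change uniformly little under this perturbation and under small changes of the initial point. Almost all of these initial points do not converge to the origin, by the stable manifold theorem (see [1, Section IV]). ∎

**Lemma 12.** *Let $T,K\ge1$, and let $X,G$ be $C^1$ curves on $[T,2T]$ with $|\dot X|,|G|,|\dot G|\lesssim1$. Suppose that, with $\tau=|t-s|$,*
$$K|X(t)-X(s)|^2\gtrsim\min\{\tau,\tau^2\},\qquad K|X(t)|^2\gtrsim T .$$
*Then there is $h$ with $O(K)$-Lipschitz gradient such that $\nabla h(0)=0$ and $\nabla h(X(t))=G(t)$.*

*Proof.* Put $H(t)=\int_T^tG\cdot\dot X$. We check (1) for the triples $(X(t),G(t),H(t))$ together with $(0,0,0)$, for $\Lambda\ge1$. For two times, the first term of (1) is
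$$\Big|\int_s^t\Big(G-\frac{G(s)+G(t)}2\Big)\cdot\dot X\Big|\lesssim\min\{\tau,\tau^2\}, \tag{3}$$
and the second is $O(\min\{1,\tau^2\})$. For a time $t$ paired with the origin, the left side of (1) is $O(T+|X(t)|)$. This is $O(K|X(t)|^2)$, because $K|X(t)|\gtrsim\sqrt{KT}\ge1$. So (1) holds when $\Lambda$ is a large multiple of $K$. ∎

### C. Proof of Theorem 8

Let $\mathbf e_k\in\mathbb C^2$ be $(1,0)$ for even $k$ and $(0,1)$ for odd $k$. Put $\omega_k=16^{-k}$ and
$$S(t)=\sum_{k\ge0}4^k(e^{i\omega_kt}-1)\,\mathbf e_k .$$

**Lemma 13.** *All derivatives of $S$ of positive order are bounded by $4/3$. If $\tau=|t-s|\ge1$, then $\sqrt\tau\lesssim|S(t)-S(s)|\lesssim\sqrt\tau$.*

*Proof.* The derivative bounds follow termwise. The upper bound follows by summing $4^k\min\{2,16^{-k}\tau\}$.

For the lower bound, choose $k\ge0$ with $\theta=\omega_k\tau\in(\pi/16,\pi]$, and consider the $\mathbf e_k$-component of $S(t)-S(s)$. Term $k$ has modulus $4^k\cdot2\sin(\theta/2)$. Terms $k+2,k+4,\dots$ contribute at most $4^k\theta/15$. Terms $k-2,k-4,\dots$ contribute at most $4^k\cdot2/15$. The concave function $2\sin(\theta/2)-(\theta+2)/15$ exceeds $1/25$ at both $\pi/16$ and $\pi$. Hence $|S(t)-S(s)|\ge4^k/25\ge\sqrt{\tau/\pi}/25$. ∎

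It follows that, for all $s,t$,
$$|e^{it}-e^{is}|^2+|S(t)-S(s)|^2\gtrsim\min\{\tau,\tau^2\}. \tag{4}$$

*Proof of part (i).* For $T\ge1$ and $t\in[T,2T]$, define curves in $\mathbb C^3$ by
$$x(t)=e^{it}\big(1,\ T^{-1/2}S(t)\big),\qquad y(t)=ie^{it}\Big(1,\ T^{-1/2}\sum_{k\ge0}4^k\Big(\frac{e^{i\omega_kt}}{1+\omega_k}-1\Big)\mathbf e_k\Big).$$
Then $\dot y=-x$. The last sum differs from $S(t)$ by at most $4/3$, so $x,\dot x,\ddot x,y$ are all $O(1)$. Also,
$$|e^{it}-e^{is}|+T^{-1/2}|S(t)-S(s)|\lesssim|x(t)-x(s)|,\qquad |x(t)|\ge1 .$$

By (4), Lemma 12 applies with $K=T$, $X=x$ and $G=-\dot x-y$. For the resulting $h$, the curve $(x,y)$ solves GD for $h(x)+x\cdot y$. It has length at least $T$ and lies in a ball of radius $O(1)$. Example 5 and Lemma 11 give $\mathcal T_{12}(CT^2,C,\infty)\ge T$ for an absolute $C$. Rescaling proves the claim for $\kappa\ge C$, and Example 4 covers smaller $\kappa$. ∎

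*Proof of part (ii).* The upper bound follows from Theorem 6(ii). For the lower bound, we first construct a map that wraps around but has only one zero.

Choose a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(-\pi,\pi)$, with $\varphi(0)=1$ and $|\varphi'|\le1/2$. Set
$$\vartheta(u,\sigma)=e^{\sigma+iu}-\varphi(u).$$
Its only zero is $(0,0)$. For $|\sigma|\le1/2$, its Jacobian has least singular value at least $e^{-1/2}-1/2>0$.

For $X=(w_0,w,u,\sigma)\in\mathbb C\times\mathbb C^4\times\mathbb R^4\times\mathbb R^4=\mathbb R^{18}$, define
$$\Theta(X)=\Big(w_0,\ w,\ \big(\vartheta(u_k,\sigma_k)-\chi(w_0,w)\,\bar w_0w_k\big)_{k=1}^4\Big)\in\mathbb C^9 .$$
Here $\chi$ is a fixed smooth, compactly supported function equal to 1 on a sufficiently large ball. The only zero of $\Theta$ is the origin. Its Jacobian is block triangular, and $D\Theta$, $(D\Theta)^{-1}$ and $D^2\Theta$ are $O(1)$ on $\{|\sigma|\le1/2\}$.

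Fix $K\ge1$, and let $P$ be the diagonal map that divides the $\sigma$-coordinates by $2K$ and fixes the others. Consider
$$F(x,y)=h(Px)+y\cdot\Theta(Px),\qquad \nabla h(0)=0,\quad\|D^2h\|\lesssim K .$$
The origin is its only critical point. With $V=D\Theta$ and $U=D^2h+y\cdot D^2\Theta$ evaluated at $Px$,
$$D^2F=\begin{pmatrix}PUP&PV^{\top}\\VP&0\end{pmatrix},\qquad (D^2F)^{-1}=\begin{pmatrix}0&P^{-1}V^{-1}\\V^{-\top}P^{-1}&-V^{-\top}UV^{-1}\end{pmatrix}.$$
Both matrices have norm $O(K)$ on $B_K$, and the zero block makes them indefinite. So Assumption 1 holds with $\kappa=O(K^2)$ and $R=K$.

Next, let $\lambda\ge1$ and $T=K\lambda^2$. For $t\in[T,2T]$, put $u(t)=K^{-1/2}S(t)\in\mathbb R^4$ and $\zeta(t)=(\vartheta(u_k(t),0))_{k=1}^4$. The curve $\zeta$ and its first three derivatives are $O(1)$. Define
$$X(t)=\big(e^{it},\ e^{it}(\zeta-i\dot\zeta),\ u,\ 0\big),\qquad y(t)=\big(ie^{it},\ ie^{it}\zeta,\ -i\zeta\big).$$
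The first two components of $X$ are $O(1)$, so $\chi=1$ there. Therefore
$$\Theta(X)=\big(e^{it},\ e^{it}(\zeta-i\dot\zeta),\ i\dot\zeta\big)=-\dot y .$$

By (4) and the estimate $K|X(t)|^2\ge|S(t)|^2\gtrsim T$, Lemma 12 applies with $G=-\dot X-D\Theta(X)^\top y$. Since $PX=X$ and $P\dot X=\dot X$, the curve $(X,y)$ solves GD for the resulting $F$. It has length at least $T$ and norm $O(\lambda)$. Lemma 11 now gives absolute constants $C_1,C_2$ with
$$\mathcal T_{36}(C_2K^2,\ C_1\lambda,\ K)\ge K\lambda^2\qquad(K,\lambda\ge1).$$

Given $\kappa,r,R$, take $K=\sqrt{\kappa/C_2}$ and $\lambda=Kr/(C_1R)$. If both are at least 1, rescaling by $R/K$ gives $\mathcal T_{36}(\kappa,r,R)\ge R\lambda^2\gtrsim\kappa r^2/R$. Otherwise $\kappa r^2/R\lesssim\sqrt\kappa\,r$. In either case, combining with part (i) finishes the proof. ∎

### D. Proof of Theorem 7

We begin with a fact about block matrices.

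**Lemma 14.** *Let $A,B$ be symmetric, and either both positive semidefinite or both negative semidefinite, with eigenvalue moduli in $[\alpha_0,\alpha_1]$. For $j>0$, the least singular value $\varsigma$ of $\begin{pmatrix}A&jI\\jI&-B\end{pmatrix}$ satisfies*
$$\alpha_0\le\varsigma,\qquad j\le\varsigma+\sqrt{\alpha_1\varsigma}.$$

*Proof.* Take a unit vector $(\xi,\eta)$ whose image has norm $\varsigma$. Pairing the image with $(\xi,-\eta)$ gives $|\xi\cdot A\xi+\eta\cdot B\eta|\le\varsigma$. Hence $\alpha_0\le\varsigma$ and $|A\xi|^2+|B\eta|^2\le\alpha_1\varsigma$. The triangle inequality gives the second claim. ∎

We choose parameters in this order: a large integer $W$, then $n$ large in terms of $W$, then any sufficiently large $K$. Put $\delta=W^{-1/4}$. Constants $c_W,C_W>0$ and those in $O_W(\cdot)$ are independent of $K$, and in Steps 1 and 2 also of $n$.

**Step 1: a function that records amplitude.** Let $m_0$ be a smooth even probability density supported in $[-1/W,1/W]$. Let $m_1$ be the probability density $\langle s\rangle^{-1-1/n}/Z_n$, for which $n\lesssim Z_n\lesssim n$. Put $m=(1-1/W)m_0+m_1/W$.

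Let $\psi$ be the even function with $\psi(0)=0$ and $\psi''=2m$. Then $|\psi'|\le1$, and $\psi'\ge1-1/W$ on $[1/W,\infty)$. Therefore
$$0\le\beta-\psi(\beta)\le(\beta+1)/W\qquad(\beta\ge0). \tag{5}$$
For $p\in\mathbb R$ and $u\in\mathbb C$, define
$$q(p,u)=\frac12\int_{|u|-p}^{|u|+p}\psi(s)\,ds .$$
This function is smooth, since the integral is smooth and even as a function of $\beta=|u|$. It satisfies $q(0,u)=0$ and $q_p(0,u)=\psi(|u|)$.

The radial eigenvalue of $q_{uu}$ is $\nu(\beta)=\int_{\beta-p}^{\beta+p}m$. The tangential eigenvalue is $q_\beta/\beta$, which is the average of $\nu$ over $[0,\beta]$. The Hessian in the variables $(p,\beta)$ has eigenvalues $\psi'(\beta+p)$ and $-\psi'(\beta-p)$. Hence $\|D^2q\|\le1$, and $q_{uu}$ is semidefinite with the sign of $p$.

We claim that, for $\langle u\rangle\le e^n$,
$$\frac{c_W}n\,\frac{|p|}{|p|+\langle u\rangle}\,I\ \preceq\ \operatorname{sgn}(p)\,q_{uu}\ \preceq\ C_W\frac{|p|}{|p|+\langle u\rangle}\,I. \tag{6}$$
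Since $q$ is odd in $p$, take $p>0$. On $[\beta,\beta+\min\{p,\langle\beta\rangle\}]$ we have $m\ge c_W/(n\langle\beta\rangle)$, which gives the lower bound for $\nu$. That bound decreases in $\beta$, so it also holds for the average.

For the upper bound on $\nu$, use $m(s)\le C_W/\langle s\rangle$ if $p\le\langle\beta\rangle/2$, and $\nu\le1$ otherwise. The average is at most $\min\{1,C_Wp,p/\beta\}$, because $q_\beta\le p$. This proves (6).

**Step 2: one block of the coupling.** A block has variables
$$p=(p_0,p')\in\mathbb R\times\mathbb C^2,\qquad b=(u,v)\in\mathbb C^2,\qquad\gamma\in\mathbb R\times\mathbb C^2 .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$. Set $j(b)=1+W^5\chi(n^{-1}\log\langle b\rangle)$ and
$$\Gamma(p,b,\gamma)=q(p_0,u)-W^{-1}q(p_0,v)+W^{-2}p'\cdot b+W^{-4}p\cdot\gamma+K^{-1}j(b)\,u\cdot v .$$
The Hessian of $j(b)\,u\cdot v$ is $O_W(1)$. So, for large $K$,
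$$\|D^2\Gamma\|\le\ell:=1+2/W. \tag{7}$$

We claim that $M=K\Gamma_{bb}$ is everywhere invertible, with
$$\|M^{-1}\|\le4KW^{-10}. \tag{8}$$
Write
$$M=M_0+E,\qquad M_0=\begin{pmatrix}Kq_{uu}(p_0,u)&jI\\jI&-KW^{-1}q_{uu}(p_0,v)\end{pmatrix},$$
where $E$ collects the terms containing derivatives of $j$.

Suppose first that $\langle b\rangle\ge e^n$. Then $E=0$ and $j\ge W^5$. Lemma 14 gives $W^5\le\varsigma+\sqrt{K\varsigma}$, which implies (8) when $K\ge W^5$.

Now suppose that $\langle b\rangle\le e^n$. Differentiating $j$ gives
$$|j_u|\le\frac{C_W|u|}{n\langle b\rangle^2},\qquad|j_v|\le\frac{C_W|v|}{n\langle b\rangle^2},\qquad\|D^2j\|\le\frac{C_W}{n\langle b\rangle^2}.$$
So the diagonal blocks of $E$ have norm at most $C_W|u||v|/(n\langle b\rangle^2)$, and the other blocks have norm at most $C_W/n$. Put
$$N=\operatorname{diag}(\lambda I,\lambda^{-1}I),\qquad\lambda^4=\frac{|p_0|+\langle u\rangle}{|p_0|+\langle v\rangle}.$$
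Since $\lambda^{\pm2}\le\max\{\langle u\rangle/\langle v\rangle,\langle v\rangle/\langle u\rangle\}$, we have $\|NEN\|\le C_W/n$ and $\|N\|^2\le e^n$.

By (6), Lemma 14 applies to $NM_0N$ with $\alpha_0=c_W\alpha/n$ and $\alpha_1=C_W\alpha$, where
$$\alpha=K|p_0|\big/\sqrt{(|p_0|+\langle u\rangle)(|p_0|+\langle v\rangle)} .$$
The first inequality of the lemma gives $\alpha_1\le C_Wn\varsigma$. As $j\ge1$, the second then gives $\varsigma\ge c_W/\sqrt n$. Fix $n$ so large that this is at least twice the bound on $\|NEN\|$. Then
$$\|M^{-1}\|=\|N(NMN)^{-1}N\|\le C_We^n\sqrt n .$$
The right side is independent of $K$, so (8) holds for large $K$.

**Step 3: the objective and its condition number.** From now on, $\Gamma$ denotes a sum of copies of the above function over finitely many independent blocks. Bounds (7) and (8) are unaffected. Put $\Psi(a,b,\gamma)=K\Gamma(a/K,b,\gamma)$, and write
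$$(x,y,w)=\nabla\Psi(a,b,\gamma)=(\Gamma_p,\ K\Gamma_b,\ W^{-4}a). \tag{9}$$
The differential of this map is
$$dw=W^{-4}da,\qquad dy=\Gamma_{bp}\,da+M\,db,\qquad dx=K^{-1}\Gamma_{pp}\,da+\Gamma_{pb}\,db+W^{-4}d\gamma .$$
Solving successively for $da,db,d\gamma$ gives
$$\|(D^2\Psi)^{-1}\|=O\big(W^8(1+\|M^{-1}\|)\big)\le K/W$$
for large $W$ and $K$. Thus $\Psi$ has a smooth Legendre transform $\Phi$ with $\|D^2\Phi\|\le K/W$. Since $\nabla\Psi(0)=0$, also $\nabla\Phi(0)=0$.

For smooth $h$ with $\nabla h(0)=0$ and $\|D^2h\|\le(1-\delta)K$, define
$$F(x,y,w)=h(x)+\Phi(x,y,w).$$
Then $\|D^2F\|\le K$. To bound the inverse, suppose $D^2F\,(\xi,\eta)=(\xi',\eta')$, where $\xi$ is the $x$-component and $\eta$ is the $(y,w)$-component. With $\zeta=(\xi'-D^2h\,\xi)/K$, this equation is equivalent to
$$(\xi,\eta/K)=D^2\Gamma\,(\zeta,\eta').$$
Let $\theta=\ell(1-\delta)$, which is less than 1 for large $W$. By (7) and convexity of the square,
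$$|\xi|^2+\frac{|\eta|^2}{K^2}\le\Big(\theta|\xi|+\frac{\ell|\xi'|}K\Big)^2+\ell^2|\eta'|^2\le\theta|\xi|^2+\frac{\ell^2|\xi'|^2}{(1-\theta)K^2}+\ell^2|\eta'|^2 .$$
Once $(1-\theta)K^2\ge1$, this yields $|(\xi,\eta)|\le\ell K|(\xi',\eta')|$. Hence $\|(D^2F)^{-1}\|\le\ell K$ everywhere.

By Hadamard's theorem, the origin is the only critical point. The Hessian stays nonsingular as $h$ is scaled to zero, so it has the signature of $D^2\Psi$. That matrix is indefinite, because its $\gamma\gamma$-block vanishes. Therefore $F$ satisfies Assumption 1 with $\kappa=\ell K^2$ and $R=\infty$.

**Step 4: the curve.** Let $K'=(1-C_0\delta)K$, where the absolute constant $C_0$ is chosen in Step 5 and $W$ is large enough that $K'\ge K/2$. Put
$$\rho(t)=\delta e^{2|t|/K'},\qquad T=\tfrac12K'\log(1/\delta).$$
Then $\delta\le\rho\le1$ on $[-T,T]$, and $\int_{-T}^T\rho=(1-\delta)K'$. We use one block for each integer $k$ with $|k|\le T+2W$, so the total dimension is $O_W(K)$.

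Let $\phi=\mathbf 1_{[0,1]}*\phi_0$, where $\phi_0$ is a fixed smooth function, positive on $(0,1)$ and zero elsewhere. Normalize so that $\int\phi^2=1$. Then $\phi$ is supported in $[0,2]$ and $\phi'<0$ on $(1,2)$. Moreover, $\int\phi(s)e^{2\pi ils}ds=0$ for every nonzero integer $l$. Define
$$\beta_k(t)=\frac{\rho(k)}{\sqrt W}\,\phi\Big(\frac{t-k}W\Big),\qquad u_k(t)=\beta_k(t)e^{2\pi iWt},\qquad Y_k(t)=-\int_{-\infty}^tu_k .$$
Taking $l=W^2$ shows that $\int_{\mathbb R}u_k=0$. So all three functions vanish outside $(k,k+2W)$, and at most $2W$ blocks are active at any time. Integration by parts gives $|Y_k|=O(W^{-3/2})$.

For $t\in[-T,T]$ and $K\ge W^2$, active blocks have $\rho(k)/\rho(t)=1+O(1/W)$. Comparing a Riemann sum with $\int\phi^2$, and differentiating, we obtain
$$|\beta|=|u|=\rho\,(1+O(1/W)),\qquad|\dot\beta|,|Y|=O(1/W),\qquad|\dot u|=O(W),\qquad|\ddot u|=O(W^2). \tag{10}$$

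In block $k$, set
$$a_k=W^2(0,Y_k,-u_k),\qquad b_k=(u_k,0),\qquad\gamma_k=W^{-2}(0,u_k,\dot u_k),$$
and let $z(t)=(x,y,w)=\nabla\Psi(a,b,\gamma)$. At these points $p_0=0$, and $j\equiv1$ near each $b_k$. So (9) gives
$$x_k=\big(\psi(\beta_k),\ (W^{-2}+W^{-6})u_k,\ W^{-6}\dot u_k\big),\qquad y_k=(Y_k,0),\qquad w_k=W^{-2}(0,Y_k,-u_k).$$
In particular,
$$\nabla\Phi(z)=(a,b,\gamma),\qquad\dot y=-b,\qquad\dot w=-\gamma. \tag{11}$$

By (5) and (10), $x$ differs from $(\beta_k,0,0)_k$ by $O(W^{-1/2})=O(\delta^2)$. The vectors $y,w,\dot x,\dot w$ are $O(1/W)$, and $|\dot y|=|\beta|$. Since $\rho\ge\delta$, it follows that
$$|x|,\ |z|,\ |\dot z|=(1+O(\delta))\,\rho, \tag{12}$$
with constants independent of $C_0$.

**Step 5: choosing $h$.** By (11), the curve $z$ solves GD for $F$ as soon as $\nabla h(x(t))=G(t)$, where $G=-\dot x-a$. Both $G$ and $\dot G$ are $O_W(1)$. Put $H(t)=\int_0^tG\cdot\dot x$. We verify (1), with $\Lambda=(1-\delta)K$, for the triples $(x(t),G(t),H(t))$ together with $(0,0,0)$.

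From (11), $\frac d{dt}\big(H+\Phi(z)\big)=-|\dot z|^2$. Also $\Phi(z)=z\cdot(a,b,\gamma)-\Psi(a,b,\gamma)=O_W(1)$, because the terms involving $q$ vanish when $p_0=0$. Using $|\int_0^t\rho^2|\le K'\rho(t)^2/4$ and (12), we can therefore choose the absolute constant $C_0$ so that
$$|H(t)|\le\frac{(1-2\delta)K}4|x(t)|^2+O_W(1). \tag{13}$$

*Distant times.* If $|t-s|\ge2W$, no block is active at both times, so $|x(t)-x(s)|^2=|x(t)|^2+|x(s)|^2$. By (13), the left side of (1) is at most
$$\frac{(1-2\delta)K}4|x(t)-x(s)|^2+O_W(1).$$
Since $|x(t)-x(s)|\ge\delta/2$, condition (1) holds for large $K$. The same argument covers a time paired with the origin.

*Nearby times.* If $0<t-s<2W$, the integral expression in (3) shows that the left side of (1) is $O_W((t-s)^2)$. Choose an integer $k$ with $(s-k)/W\in[5/4,3/2]$. The function $\phi$ is nonincreasing on $[1,\infty)$, and its derivative is bounded away from zero on $[5/4,7/4]$. Hence
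$$|x(t)-x(s)|\ge W^{-2}|u_k(t)-u_k(s)|\ge W^{-2}\big(\beta_k(s)-\beta_k(t)\big)\ge c_W(t-s).$$
So (1) again holds for large $K$.

Theorem 3 now supplies $h$. By (12), the GD solution $z$ has length $(1+O(\delta))K$ and lies in a ball of radius $1+O(\delta)$. Step 3 and Lemma 11 give an absolute constant $C$ such that, for all sufficiently large $K$ and all $d\ge C_WK$,
$$\mathcal T_d\big((1+2/W)K^2,\ 1+C\delta,\ \infty\big)\ge(1-C\delta)K .$$
Choose $W$ large in terms of $\varepsilon$, set $K=\sqrt{\kappa/(1+2/W)}$, and rescale. This proves the lower bound. The limit then follows from Theorem 6(i). ∎
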